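# AN EXACT DISPARITY LAW FOR ALLOCATION-DEPENDENT CLUSTERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fair k-means Consensus Clustering (FKCC) multiplies the distortion of each group–cluster cell by a power $\alpha$ of the share of the group placed in that cell. We determine how much group disparity survives when this objective is minimized. For $d$-dimensional data, as the cluster number $k$ and $\alpha$ grow at any relative rate, the optimal clustering predicts the protected group exactly as well as the most revealing $\varepsilon$-locally private mechanism, where $\varepsilon=2\log k/(d\alpha)$. For two groups, total variation is therefore multiplied by $\tanh(\log k/(d\alpha))$. Bounded exponents, including the quadratic one, remove no disparity in the limit. Distinct groups become aligned if and only if $\alpha/\log k\to\infty$. When $\alpha$ is proportional to $\log k$, two-group optima consist of three cluster types, with allocation ratios $1$, $e^{\varepsilon}$ and $e^{-\varepsilon}$. The skewed types appear however slightly the groups differ. These results follow from a deterministic finite-sample theorem that predicts the disparity of every near-optimal clustering by a linear program.

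## 1 INTRODUCTION

Consensus clustering turns several partitions of the same objects into one. With protected groups, a common goal is that every group have the same distribution over the output clusters. Anonymous (2027) pursues this goal through *allocation-dependent distortion*: if a fraction $p_{tq}$ of group $t$ lies in cluster $q$, the distortion of that cell is multiplied by $p_{tq}^{\alpha}$. The resulting method, FKCC, uses $\alpha=2$.

This objective has no fairness tolerance and no term that compares two groups. Groups interact only by sharing centers. Nevertheless, its reported fairness score rises as $\alpha$ goes from $0.25$ to $4$. The existing analysis either freezes the cell distortions or bounds disparity through the smallest distortion of the current state, and so does not determine the disparity of a minimizer. We ask: *what level of fairness does the exponent select?*

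The answer comes from an exchange between mass and distance. A typical cluster has radius about $k^{-1/d}$. A cell of mass $p$ filled with nearby objects costs about $p^\alpha k^{-2/d}$ per object, whereas a cell filled with distant objects costs about $p^\alpha$. At equal cost, the second cell must be lighter by the factor $k^{2/(d\alpha)}$. We prove that this factor acts as the likelihood-ratio bound $e^{\varepsilon}$ of local differential privacy.

Our contributions are as follows:

- For finite instances with a common local scale, we show that one linear program determines the disparity of all near-optimal clusterings, with an explicit two-sided error. No sampling model is needed.
- We derive the limiting disparity for any fixed number of groups, and identify $\log k$ as the threshold for the exponent.
- For two groups at the threshold, we find the entire limiting distribution of cluster compositions. On an explicit ensemble, FKCC cuts total variation to one third of that of unweighted consensus while multiplying the squared profile discrepancy by an arbitrarily large factor.

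## 2 RELATED WORK

**Allocation-dependent distortion.** The closest work is Anonymous (2027), which builds on k-means-based consensus clustering (KCC; Wu et al., 2015). It gives four- and six-object examples in which the weighting lowers or raises disparity. It also solves the allocation problem with average distortions held fixed. Here, centers, assignments and distortions vary together. For a single group, size-weighted variance objectives were studied by Inaba et al. (1994).

**Fair clustering.** Constraint-based methods take the fairness level as an input and study the resulting cost (Chierichetti et al., 2017; Chakraborty et al., 2025; Cheng et al., 2026; Vakilian, 2026). Kim et al. (2025) express perfectly fair k-means through a coupling of the groups, and Lee et al. (2026) penalize a surrogate for the fairness gap. In our problem the fairness level is the unknown.

**High-resolution quantization.** The scale $k^{-1/d}$ is classical (Graf & Luschgy, 2000). Related asymptotics cover equal-mass cells (Quattrocchi, 2024) and several sources quantized to a common center (Koyuncu, 2020). These works concern distortion and center density, whereas we study group composition.

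**Privacy and parity.** Dwork et al. (2012) write the largest parity violation of a multiplicatively Lipschitz classifier as a linear program with a flow dual. Our program is a multigroup variant that permits abstention, and we use its duality only as a tool. Kairouz et al. (2016, Theorem 6) show that a binary randomized response maximizes total variation under local privacy. The factor $\tanh(\varepsilon/2)$ comes from that result, and our three ratios resemble their staircase mechanisms. Our contribution is that minimizers of a deterministic clustering objective attain this extremal value.

## 3 ALLOCATION-DEPENDENT CLUSTERING AT A GIVEN RESOLUTION

### 3.1 Objective and Disparity

Objects $1,\dots,n$ have representations $h_i$ in a real Hilbert space, for example the rows of an association matrix. They form $T\ge2$ groups $I_t$, with sizes $n_t$ and shares $\rho_t=n_t/n$. Write $\widehat{\mathbb E}_t$ for the average over $I_t$ and $\widehat P_t$ for the empirical law of its representations.

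A *state* $(Y,U)$ consists of $k$ nonempty clusters and centers $u_1,\dots,u_k$. The cell $I_{tq}$ is the part of group $t$ in cluster $q$. Put $p_{tq}=|I_{tq}|/n_t$, $\mathbf p_t=(p_{tq})_q$ and $\bar{\mathbf p}=\sum_t\rho_t\mathbf p_t$. For $\alpha>0$, the objective is

$$J(Y,U)=\sum_{t,q}p_{tq}^{\alpha}\sum_{i\in I_{tq}}\|h_i-u_q\|^2, \tag{1}$$

and $J^\star$ denotes its minimum. KCC is the case $\alpha=0$. We measure disparity by

$$V(Y)=\sum_q\max_t p_{tq}. \tag{2}$$

Under a uniform prior on groups, $V/T$ is the best probability of guessing the group from the cluster. Its numerator has logarithm equal to the maximal leakage of Issa et al. (2020). For two groups, $V=1+\mathrm{TV}(\mathbf p_1,\mathbf p_2)$.

Anonymous (2027) reports

$$\mathrm{AvgTV}=\tfrac12\sum_t\rho_t\|\mathbf p_t-\bar{\mathbf p}\|_1,\qquad \Delta_{\rm prof}=\sum_t\rho_t\|\mathbf p_t-\bar{\mathbf p}\|_2^2,$$

together with MNCE, the least group entropy in a cluster divided by the overall group entropy. Since $V-1=\sum_q\max_t(p_{tq}-\bar p_q)_+$,

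$$\mathrm{AvgTV}\le V-1\le \mathrm{AvgTV}/\rho_{\min}. \tag{3}$$

### 3.2 Resolution and the Guessing Program

Let $r>0$, $\Lambda\ge1$ and $0<\eta\le1/(14T)$. An instance has *resolution* $(r,\Lambda,\eta)$ if:

- **(R1)** The objects split into $N\le\eta k$ blocks of diameter at most $\Lambda r$.
- **(R2)** No closed ball of radius $r$ contains more than a fraction $1/(2k)$ of any group.
- **(R3)** $k\le\eta\,n_{\min}$.

Thus $r$ is a typical cluster radius, up to the factor $\Lambda$. Define

$$c(s)=(1+s/r)^{2/\alpha},\qquad c_{ij}=c(\|h_i-h_j\|).$$

The *guessing program* is

$$\widehat L=\max\Big\{\sum_t\widehat{\mathbb E}_t\psi_t:\ \psi_t(i)\ge0,\ \ \sum_t\psi_t(i)\le1,\ \ \psi_t(i)\le c_{ij}\psi_t(j)\ \ \forall t,i,j\Big\}. \tag{4}$$

Here $\psi_t(i)$ is the probability of guessing group $t$ for object $i$. Clearly $1\le\widehat L\le T$. Set

$$M=\frac{\widehat L}{(1-7T\eta)k},\qquad\text{so that}\qquad 1\le\widehat L\le kM\le\widehat L+14T^2\eta\le 2T. \tag{5}$$

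### 3.3 Finite-Sample Construction

**Proposition 1 (Rounded state).** *Every instance with resolution $(r,\Lambda,\eta)$ has a state with $J\le n\Lambda^2r^2M^\alpha$. Given the blocks, it can be computed by linear programming and sorting.*

Appendix A gives the construction.

## 4 THEORETICAL ANALYSIS

We first treat a single finite instance and then let the number of clusters grow.

### 4.1 Disparity under the Complete Objective

**Theorem 1 (Finite disparity law).** *Suppose the instance has resolution $(r,\Lambda,\eta)$, and let $K\ge1$. Every state with*

$$J(Y,U)\le Kn\Lambda^2r^2M^\alpha \tag{6}$$

*satisfies*

$$|V(Y)-\widehat L|\le2^{T+1}T^2(7\eta+\xi),\qquad \xi=\frac1\alpha\log\frac{15K\Lambda^2}{\rho_{\min}}. \tag{7}$$

The proof is in Appendix B. By Proposition 1, condition (6) holds for every $K$-approximate minimizer. It also holds with $K=1$ throughout one-object descent started from the rounded state. The error does not depend on the diameter of the data. Because the statement is deterministic, the base partitions may be learned from the objects being clustered.

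### 4.2 The Limit of Many Clusters

Fix $d>0$, a compact set $X$ of diameter at most one in a Hilbert space, and probability laws $P_1,\dots,P_T$ on $X$. Consider instances in $X$ indexed by $k\to\infty$, with $n_t/k\to\infty$ and with each $\rho_t$ tending to a positive limit. The sequence is *$d$-regular* if, for some constants $C\ge1$ and $c_0\in(0,1]$:

- **(D1)** For each $s\in(0,1]$, $X$ splits into at most $Cs^{-d}$ Borel sets of diameter at most $s$.
- **(D2)** Condition (R2) holds with $r=c_0k^{-1/d}$ for all large $k$.
- **(D3)** There are finite Borel partitions $\mathcal A_k$ of $X$ with mesh $O(k^{-1/d})$ such that $\sum_{A\in\mathcal A_k}|\widehat P_t(A)-P_t(A)|\to0$ for every $t$.

For example, i.i.d. samples from bounded densities on such a set $X\subset\mathbb R^d$ are almost surely $d$-regular when $n_t/(k\log k)\to\infty$ (Appendix C.1). Section 5 gives a regular sequence of association representations.

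A measurable map $\psi$ from $X$ to the simplex $\Delta_T$ is *$\varepsilon$-private* if $\psi_t(x)\le e^\varepsilon\psi_t(x')$ for all $t,x,x'$. For $\varepsilon=\infty$ there is no restriction. Define

$$L(\varepsilon)=\sup_{\psi\ \varepsilon\text{-private}}\ \sum_t\int\psi_t\,dP_t. \tag{8}$$

This is the largest value of $V$ over all $\varepsilon$-locally private mechanisms with finitely many outputs, because outputs with the same most likely group can be merged.

The exponent may depend on $k$. When $\alpha_k\to\infty$, call a sequence of states *near-optimal* if $J\le e^{o(\alpha_k)}J^\star$.

**Theorem 2 (Limiting disparity).** *On a $d$-regular sequence with $\alpha_k\to\infty$, near-optimal states satisfy*

$$V(Y_k)-L(\varepsilon_k)\to0,\qquad \varepsilon_k=\frac{2\log k}{d\,\alpha_k}. \tag{9}$$

*In particular, for two groups,*

$$\mathrm{TV}(\mathbf p_1,\mathbf p_2)=\mathrm{TV}(P_1,P_2)\,\tanh\!\Big(\frac{\log k}{d\,\alpha_k}\Big)+o(1). \tag{10}$$

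The limit does not depend on the group shares. For bounded exponents, the lower bound holds under a much weaker cost condition.

**Proposition 2 (Bounded exponents).** *On a $d$-regular sequence with $\alpha_k$ bounded, states with $J=o(nk^{-\alpha_k})$ satisfy $\liminf V(Y_k)\ge L(\infty)$. This includes all constant-factor approximate minimizers.*

It also includes descent from any start whose allocations are all $O(1/k)$ and whose unweighted distortion is $o(n)$. Thus, in the limit, quadratic FKCC reveals the group at least as well as the representation itself does.

**Corollary 1 (Exponent threshold).** *On a $d$-regular sequence whose laws $P_t$ are not all equal, global minimizers satisfy $\mathrm{AvgTV}\to0$ if and only if $\alpha_k/\log k\to\infty$.*

### 4.3 Cluster Composition at the Threshold

The remaining disparity is not spread evenly over the clusters.

**Theorem 3 (Three cluster types).** *In Theorem 2, let $T=2$ and $\varepsilon_k\to\varepsilon\in(0,\infty)$. Put*

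$$\tau=\mathrm{TV}(P_1,P_2),\qquad\theta=e^{-\varepsilon},\qquad R=1+\tau\frac{1-\theta}{1+\theta}.$$

*Then, weakly and with convergence of second moments,*

$$\frac1k\sum_q\delta_{(kp_{1q},\,kp_{2q})}\ \longrightarrow\ \frac{1-\tau}{R}\,\delta_{(R,R)}+\frac{\tau}{(1+\theta)R}\big(\delta_{(R,\theta R)}+\delta_{(\theta R,R)}\big). \tag{11}$$

*Consequently, with $\rho_t$ denoting the limiting shares,*

$$k\,\Delta_{\rm prof}\to2\rho_1\rho_2\,\tau R\,\frac{(1-\theta)^2}{1+\theta}. \tag{12}$$

A fraction $1-\tau$ of each group lies in asymptotically balanced clusters. The rest lies in clusters with allocation ratio $e^{\pm\varepsilon}$. Making the groups more similar reduces the number of skewed clusters but leaves their skew unchanged.

To see the contrast with group-blind clustering, suppose $e^{-\gamma}P_2\le P_1\le e^{\gamma}P_2$. Every fixed rule that ignores the group label then has population allocation ratios in $[e^{-\gamma},e^{\gamma}]$. If $P_1\ne P_2$ and $\gamma<\varepsilon$, a positive fraction of FKCC clusters are more skewed than any such rule allows.

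Appendix C proves the results of Sections 4.2 and 4.3. It uses near-optimality only through (6), so Theorems 2 and 3 also cover descent from the rounded state built at the resolution of Appendix C.1.

## 5 MATCHED KCC–FKCC COMPARISON

We compare the two objectives on an ensemble that can be solved analytically.

**Construction.** Fix an integer $b\ge2$, let $k$ be even, and put $n=2bk^2$. The base partitions are the $n-1$ cuts $\{1,\dots,j\}\mid\{j+1,\dots,n\}$. Divide the objects into consecutive runs of length $2b$. In the left half, each run has $b+1$ members of group 1 and $b-1$ members of group 2. In the right half these counts are exchanged.

The rows of the raw association matrix have squared distances $2|i-j|$. After division by $\sqrt{2n}$, they are isometric to the functions $\mathbf 1_{[0,i/n]}\in L^2[0,1]$. Scaling and isometry preserve the minimizing assignments.

**Regularity.** The set $X=\{\mathbf 1_{[0,x]}:0\le x\le1\}$ satisfies (D1) with $d=2$. A ball of radius $r$ contains at most $4r^2n+1$ objects, so (D2) holds with $c_0=1/8$. Let $P_1$ have density $1+1/b$ for $x\le1/2$ and $1-1/b$ otherwise, and let $P_2$ be its reflection. The $k$ equal intervals satisfy (D3) with zero error, and $\tau=1/b$.

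**The two optima.** A cluster $S$ has unweighted cost

$$\frac1{n|S|}\sum_{i<j\in S}(j-i)\ge\frac{|S|^2-1}{6n},$$

with equality exactly when $S$ is consecutive. By strict convexity in $|S|$, the unique KCC optimum consists of $k$ equal intervals. Its allocations are $(1\pm1/b)/k$.

For FKCC take $\alpha=\log_2k$, so that $\theta=1/2$. Theorems 2 and 3 give Table 1, where $H_2$ is binary entropy in bits.

Table 1: Limits as $k\to\infty$ on the same ensemble.

| Measure | KCC optimum | FKCC optimum, $\alpha=\log_2k$ |
|---|---|---|
| $\mathrm{TV}(\mathbf p_1,\mathbf p_2)$ (lower is fairer) | $1/b$ | $1/(3b)$ |
| $k\,\Delta_{\rm prof}$ (lower is fairer) | $1/b^2$ | $(3b+1)/(36b^2)$ |
| MNCE (higher is fairer) | $H_2\big(\tfrac12-\tfrac1{2b}\big)$ | limit superior at most $H_2(1/3)<0.92$ |

For $b\ge12$, FKCC improves the first measure and worsens the other two. The ratio of profile discrepancies is $(3b+1)/36$, which is unbounded in $b$. With $\alpha=2$, Proposition 2 shows that descent from the KCC optimum leaves total variation at least $1/b-o(1)$.

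## 6 CONCLUSION

The allocation exponent selects the disparity of the most revealing locally private mechanism at level $2\log k/(d\alpha)$. For two groups at the threshold, it concentrates that disparity in clusters of fixed skew. The correspondence concerns the statistic $V$ and gives FKCC no privacy guarantee.

The results have three limitations. Our error bound is only logarithmically small in $k$ at the threshold, so it gives no numerical prediction for benchmarks with few clusters. For bounded exponents we prove only a lower bound on disparity. Local optima are covered only when they meet the stated cost conditions.

## A DERIVATION OF THE ROUNDED STATE

### A.1 The Dual Program

**Lemma 1.** *$\widehat L$ is the minimum of $\sum_jg_j$ over $g,\pi\ge0$ subject to*

$$\sum_j\pi_{ij}=\frac1{n_t}\quad(i\in I_t),\qquad\sum_{i\in I_t}c_{ij}\pi_{ij}\le g_j\quad(\text{all }t,j).$$

*Proof.* By linear programming duality, this minimum equals the maximum of $\sum_t\widehat{\mathbb E}_t\widetilde\psi_t$ over $\psi\ge0$ with $\sum_t\psi_t\le1$, where

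$$\widetilde\psi_t(i)=\min_jc_{ij}\psi_t(j). \tag{13}$$

We have $c_{ii}=1$ and $c_{il}\le c_{ij}c_{jl}$. Hence $\widetilde\psi\le\psi$, and $\widetilde\psi$ is feasible in (4). If $\psi$ is already feasible in (4), then $\widetilde\psi=\psi$. □

### A.2 Packing

The next lemma uses the grouping idea of Karmarkar & Karp (1982).

**Lemma 2.** *Let $W\ge1$, and consider items of weight at least one and total weight $Z$. For some $b\le Z/W$, all but at most $b+W$ items can be placed in $b$ possibly empty bins so that, in each bin, the number of items times the largest weight is at most $W$.*

*Proof.* Sort the items by decreasing weight. Repeatedly cut off the shortest initial run whose weight exceeds $W$. This gives runs $S_1,\dots,S_b$ with $b\le Z/W$, and a remainder $S_{b+1}$ of weight at most $W$. Their sizes satisfy $s_1\le\dots\le s_b\le W+1$ and $s_{b+1}\le W$. If $b=0$, omit all the items.

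Otherwise, fill bin $l$ with $\min\{s_l-1,s_{l+1}\}$ items of $S_{l+1}$. This is valid because the first $s_l-1$ items of $S_l$ weigh at most $W$ in total, and no later item is heavier than any of them. The number omitted is

$$s_1+\sum_{l<b}(s_{l+1}-s_l+1)+(s_{b+1}-s_b+1)_+=b+\max\{s_b-1,s_{b+1}\}\le b+W.\qquad□$$

### A.3 Proof of Proposition 1

Take an optimal $(g,\pi)$ in Lemma 1. For each block $A$, let $v_A$ be the representation of one of its objects, and put $g_A=\sum_{j\in A}g_j$ and $c_{iA}=\min_{j\in A}c_{ij}$. By (R1),

$$\|h_i-v_A\|^2\le\Big(\Lambda r+\min_{j\in A}\|h_i-h_j\|\Big)^2\le\Lambda^2r^2c_{iA}^{\alpha}. \tag{14}$$

**Shared clusters.** Open $\lfloor g_A/M\rfloor$ clusters centered at $v_A$. Their total number is at most $\widehat L/M=(1-7T\eta)k$.

Fix a group $t$ and put $W=Mn_t\ge1/\eta$. The polytope

$$x\ge0,\qquad\sum_Ax_{iA}=1\quad(i\in I_t),\qquad\sum_{i\in I_t}c_{iA}x_{iA}\le n_tg_A\quad(\text{all }A)$$

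contains the point $x_{iA}=n_t\sum_{j\in A}\pi_{ij}$. As in Lenstra et al. (1990), a vertex has at most $n_t+N$ positive entries, so it splits at most $N$ objects. Choose a vertex and set its split objects aside.

For each $A$, apply Lemma 2 to the objects wholly assigned to $A$, with weights $c_{iA}$. Place its at most $\lfloor g_A/M\rfloor$ bins in distinct clusters at $v_A$. All groups use the same shared clusters.

**Remaining objects.** At most $N+k+NW\le2k+NW$ members of group $t$ remain. Sort them by the block containing them, and place them in new clusters of size at most $\lfloor W\rfloor$ centered at that block's point $v_A$. Since $\lfloor W\rfloor\ge W/2$, the number of new clusters needed for this group is at most

$$N+\frac{2(2k+NW)}{W}=3N+\frac{4k}{W}\le7\eta k.$$

Thus at most $k$ clusters are used in total.

**Cost.** An object $i\in I_{tq}$ with center $v_A$ satisfies $p_{tq}c_{iA}\le M$. By (14), it contributes at most $\Lambda^2r^2M^\alpha$. If fewer than $k$ clusters are nonempty, repeatedly remove an object from a nonsingleton cluster and make it its own center. This does not increase $J$. □

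## B PROOF OF THE FINITE DISPARITY LAW

### B.1 Excess Load

Fix a state satisfying (6). For $i\in I_{tq}$, define

$$z_i=\frac{p_{tq}}M\Big(1+\frac{2\|h_i-u_q\|}{r}\Big)^{2/\alpha},\qquad w_i=\log\max\{1,z_i\}.$$

For every cell, put $y_{tq}=\min\{1,p_{tq}/M\}$.

**Lemma 3.** *For every group $t$,*

$$\widehat{\mathbb E}_te^{\alpha w}\le e^{\alpha\xi},\qquad\widehat{\mathbb E}_tw\le\xi,\qquad\sum_q(p_{tq}-My_{tq})\le\xi. \tag{15}$$

*For any $i\in I_{tq}$ and $j\in I_{sq}$,*

$$c_{ij}\min\{y_{tq},y_{sq}\}\le e^{w_i+w_j}. \tag{16}$$

*Proof.* Put $D_i=\|h_i-u_q\|$. Then $z_i^\alpha\le(p_{tq}/M)^\alpha(2+8D_i^2/r^2)$.

In cells with $p_{tq}\le M$, the constant term contributes at most $2$ to the group average. In any other cell, $p_{tq}>1/k$, so (R2) gives $D_i>r$ for at least half of its objects. There the constant $2$ is at most the cell average of $4D_i^2/r^2$. Therefore

$$\widehat{\mathbb E}_te^{\alpha w}\le1+\widehat{\mathbb E}_tz^\alpha\le3+\frac{12J}{n_tr^2M^\alpha}\le\frac{15K\Lambda^2}{\rho_{\min}}=e^{\alpha\xi}.$$

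Jensen's inequality gives the second bound. The third follows by averaging $(1-M/p_{tq})_+\le\log_+(p_{tq}/M)\le w_i$ over the group.

For (16), assume by symmetry that $D_i\ge D_j$. Then $c_{ij}\le c(2D_i)=z_iM/p_{tq}\le e^{w_i}/y_{tq}$. □

### B.2 An Inequality for One Cluster

Let $\psi$ be optimal in (4). For an occupied cell, let $a_{tq}$ and $\bar w_{tq}$ be the averages of $\psi_t$ and $w$ over $I_{tq}$. Summing over occupied cells, put

$$S_q=\sum_ty_{tq}a_{tq},\qquad E_q=\sum_ty_{tq}\bar w_{tq}.$$

**Lemma 4.** *Every cluster satisfies $1-\max_ty_{tq}\le2^T(1+TE_q-S_q)$.*

*Proof.* Drop the index $q$, and number the groups present so that $y_1\ge y_2\ge\cdots$. For $i$ in cell $t$ and $j$ in cell $s$, inequality (16) and $0\le\psi\le1$ give

$$\psi_t(j)\ge\frac{\psi_t(i)}{c_{ij}}\ge\min\{y_t,y_s\}\,\big(\psi_t(i)-w_i-w_j\big).$$

Average over $i$, substitute into $\sum_t\psi_t(j)\le1$ for each present $t\ne s$, and average over $j$. This yields

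$$a_s+\sum_{t\ne s}\min\{y_t,y_s\}a_t\le1+\sum_{t\ne s}\min\{y_t,y_s\}(\bar w_t+\bar w_s)\le1+TE.$$

The left side equals $S+(1-y_s)a_s-\sum_{t<s}(y_t-y_s)a_t$. Put $\sigma=1+TE-S$. Since $y_t\le1$,

$$(1-y_s)\Big(a_s-\sum_{t<s}a_t\Big)\le\sigma.$$

The case $s=1$ shows that $\sigma\ge0$. Let $\beta=1-y_1$, so that $0\le\beta\le1-y_s$. Whatever the sign of the bracket, we obtain $\beta a_s\le\sigma+\beta\sum_{t<s}a_t$. Induction on $s$ gives $\beta\sum_ta_t\le(2^T-1)\sigma$.

Finally, $1\le S+\sigma\le\sum_ta_t+\sigma$. Multiplying by $\beta\le1$ gives $\beta\le2^T\sigma$. □

### B.3 Proof of Theorem 1

By (15) and (5),

$$V\le kM+T\xi\le\widehat L+14T^2\eta+T\xi.$$

For the other direction, $\sum_{t,q}p_{tq}a_{tq}=\widehat L$ and $a_{tq}\le1$. Hence (15) gives $M\sum_qS_q\ge\widehat L-T\xi$ and $M\sum_qE_q\le T\xi$. Summing Lemma 4 over the clusters,

$$\widehat L-V\le kM-V\le M\sum_q\big(1-\max_ty_{tq}\big)\le2^T\big(kM-\widehat L+T(T+1)\xi\big)\le2^{T+1}T^2(7\eta+\xi).\qquad□$$

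## C LIMIT THEORY AND CONSEQUENCES

### C.1 Regularity and Resolution

**Independent samples.** Assume (D1), and assume $P_t(B(x,s))\le C's^d$ for all $x\in X$ and $s>0$. Draw $n_t$ independent points from $P_t$, where $n_t/(k\log k)\to\infty$. Choose $c_0\le1$ with $C'(3c_0)^d\le1/4$. Let $\mathcal A_k$ be the partition in (D1) at scale $r=c_0k^{-1/d}$, and choose a point in each of its $O(k)$ parts.

Any ball of radius $r$ that meets $X$ lies in the ball of radius $3r$ about a chosen point. The larger ball has $P_t$-mass at most $1/(4k)$. By Chernoff's bound, its empirical mass exceeds $1/(2k)$ with probability at most $e^{-n_t/(12k)}$.

The sum in (D3) has mean at most $\sqrt{|\mathcal A_k|/n_t}\to0$. By bounded differences, it exceeds its mean by $\delta$ with probability at most $e^{-n_t\delta^2/2}$. A union bound and the Borel–Cantelli lemma now give (D2) and (D3) almost surely.

**Choice of resolution.** On any $d$-regular sequence, (D3) implies $\widehat P_t\to P_t$ weakly. For large $k$, the instance has resolution

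$$\big(c_0k^{-1/d},\ (C/\eta)^{1/d}/c_0,\ \eta\big)\qquad\text{whenever}\qquad\max\Big\{\frac Ck,\frac k{n_{\min}}\Big\}\le\eta\le\frac1{14T}. \tag{17}$$

If $\alpha_k\to\infty$, take $\eta=\max\{1/\alpha_k,\,C/k,\,k/n_{\min}\}$. Then $\eta\to0$ and $\log\Lambda=O(\log\alpha_k)$. Near-optimal states satisfy (6) with $\log K=o(\alpha_k)$, so

$$\xi\to0,\qquad kM-\widehat L\to0,\qquad V-\widehat L\to0. \tag{18}$$

The definition of $c$ also gives

$$c(O(r))\to1,\qquad\log c(s)=\varepsilon_k+o(1)\quad\text{for each fixed }s>0. \tag{19}$$

### C.2 The Private Guessing Value

**Lemma 5.**

*(a) For finite $\varepsilon$, allowing $\sum_t\psi_t\le1$ in (8) does not change $L(\varepsilon)$.*

*(b) The supremum in (8) may be restricted to continuous maps.*

*(c) $L$ is nondecreasing and continuous on $[0,\infty]$, and $L(0)=1$.*

*(d) For $s\ne t$, $L(\varepsilon)\ge1+\mathrm{TV}(P_s,P_t)\tanh(\varepsilon/2)$, with equality when $T=2$.*

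*Proof.* For finite $\varepsilon$, a private map takes values in the box $\prod_t[a_t,e^\varepsilon a_t]$, where $a_t=\inf\psi_t$. Every map into this box satisfies the ratio constraints.

(a) If $e^\varepsilon\sum_ta_t\le1$, the value is at most $1$, which a constant map attains. Otherwise, move each $\psi(x)$ toward the upper corner of the box until its coordinates sum to one.

(b) Approximate $\psi$ in $L^1(\sum_tP_t)$ by continuous maps. Then project onto the intersection of the box with $\Delta_T$, or onto $\Delta_T$ if $\varepsilon=\infty$. The projection is 1-Lipschitz and fixes $\psi$.

(c) Monotonicity is immediate. For $0<\varepsilon'<\varepsilon<\infty$, put $\lambda=(e^{\varepsilon'}-1)/(e^\varepsilon-1)$ and fix $x_0\in X$. If $\psi$ is $\varepsilon$-private, coordinate $t$ of $\lambda\psi+(1-\lambda)\psi(x_0)$ is at least $a_t$ and oscillates by at most $(e^{\varepsilon'}-1)a_t$. This map is therefore $\varepsilon'$-private, and

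$$\lambda(L(\varepsilon)-1)\le L(\varepsilon')-1\le L(\varepsilon)-1.$$

This proves continuity on $(0,\infty)$. At zero, use $1\le L(\varepsilon)\le e^\varepsilon$. At infinity, mix any map with a small multiple of the uniform vector.

(d) This is the calculation of Kairouz et al. (2016), included for completeness. By (c), assume $\varepsilon<\infty$. On a set attaining the total variation, guess $s$ with probability $e^\varepsilon/(1+e^\varepsilon)$ and $t$ otherwise. Exchange these probabilities off the set. This gives the lower bound.

For $T=2$, let $a=\inf\psi_1$ and $b=\sup\psi_1$. Adding $b\le e^\varepsilon a$ and $1-a\le e^\varepsilon(1-b)$ gives $b-a\le\tanh(\varepsilon/2)$. The value is $1+\int\psi_1\,d(P_1-P_2)\le1+(b-a)\mathrm{TV}(P_1,P_2)$. □

### C.3 Proof of Theorem 2

By (18) and Lemma 5(c), it suffices to prove $\widehat L\to L(\varepsilon)$ along any subsequence on which $\varepsilon_k\to\varepsilon\in[0,\infty]$.

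**Upper bound.** Let $\psi$ be optimal in (4). On each part of $\mathcal A_k$ that contains an object, define $\psi'_t$ as the minimum of $\psi_t$ over the objects in that part. On the other parts, copy the vector from one occupied part.

Then $\sum_t\psi'_t\le1$, and $\psi'_t(x)\le c(1)\psi'_t(x')$ for all $x,x'$. Also $\psi_t(i)\le c(O(r))\,\psi'_t(h_i)$. By (D3), (19) and Lemma 5(a,c),

$$\widehat L\le(1+o(1))\Big(\sum_t\int\psi'_t\,dP_t+o(1)\Big)\le L(\log c(1))+o(1)=L(\varepsilon)+o(1).$$

**Lower bound.** Fix a finite $\varepsilon'\le\varepsilon$ and a continuous $\varepsilon'$-private map $\psi$. Let $\omega$ be a common modulus of continuity of its coordinates. As in (13), $\widetilde\psi_t(i)=\min_jc_{ij}\psi_t(h_j)$ is feasible in (4). Separating the objects within distance $s$ of $h_i$ from the others gives

$$\widetilde\psi_t(i)\ge\min\big\{\psi_t(h_i)-\omega(s),\ c(s)e^{-\varepsilon'}\psi_t(h_i)\big\}\ge\psi_t(h_i)-\omega(s)-o(1),$$

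uniformly in $i$, by (19). Thus $\liminf\widehat L\ge\sum_t\int\psi_t\,dP_t-T\omega(s)$. Let $s\downarrow0$, and take suprema over $\psi$ and $\varepsilon'$ using Lemma 5(b,c).

This proves (9). Equation (10) follows from Lemma 5(d). □

### C.4 Bounded Exponents and the Threshold

*Proof of Proposition 2.* Take $\eta=1/(14T)$ in (17), so that $\Lambda$ is constant. Proposition 1 gives $k^{\alpha}J^\star/n\le(2T)^\alpha\Lambda^2r^2\to0$. Hence constant-factor approximate minimizers meet the cost condition.

Now take any states meeting that condition, and fix $s,\delta>0$. Cells with $p_{tq}<\delta/k$ contain at most a fraction $\delta$ of group $t$. The fraction of the group lying farther than $s$ from its assigned center is therefore at most

$$\delta+\frac{k^\alpha J}{n_t\delta^\alpha s^2}=\delta+o(1).$$

Since $\delta$ is arbitrary, this fraction tends to zero.

In each cluster that has an object within distance $s$ of its center, choose one such object $j(q)$. Let $\psi:X\to\Delta_T$ be continuous with modulus $\omega$. Summing over these clusters,

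$$\sum_t\int\psi_t\,d\widehat P_t\le\sum_q\sum_tp_{tq}\psi_t(h_{j(q)})+T\omega(2s)+o(1)\le V+T\omega(2s)+o(1).$$

Let $k\to\infty$, then $s\downarrow0$, and apply Lemma 5(b). □

*Proof of Corollary 1.* If $\alpha_k/\log k\to\infty$, Theorem 2 gives $V\to L(0)=1$. Otherwise, some subsequence has $\varepsilon_k\ge\varepsilon_0>0$, with $\alpha_k$ either bounded or tending to infinity. Along it, Proposition 2 or Theorem 2 gives $\liminf V\ge L(\varepsilon_0)$, which exceeds $1$ by Lemma 5(d). Apply (3). □

### C.5 Proof of Theorem 3

Let $\nu_k$ be the empirical law of the $k$ points $(y_{1q},y_{2q})\in[0,1]^2$. Pass to any subsequence on which it has a weak limit $\nu$. By (18) and Theorem 2, both $kM$ and $V$ tend to $R$. The last bound in (15) then gives

$$\int y_1\,d\nu=\int y_2\,d\nu=\frac1R,\qquad\int\max\{y_1,y_2\}\,d\nu=1.$$

Thus $\max\{y_1,y_2\}=1$ almost surely, and $m=\min\{y_1,y_2\}$ satisfies

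$$\int m\,d\nu=\frac2R-1. \tag{20}$$

**Clusters with $m>\theta$ use the overlap of the laws.** Fix $\delta>0$. For each cluster with $m_q>\theta+\delta$, spread mass $Mm_q$ uniformly over the pairs $I_{1q}\times I_{2q}$. Let $\Gamma_k$ be the sum of these measures. Since $Mm_q\le p_{tq}$, its marginals are dominated by the uniform laws on $I_1$ and $I_2$. By (15),

$$\int(w_i+w_j)\,d\Gamma_k\le2\xi\to0.$$

Fix $s>0$. By (16) and (19), any pair in the support with $\|h_i-h_j\|>s$ satisfies

$$w_i+w_j\ge\log\big((\theta+\delta)c(s)\big)\to\log(1+\delta/\theta)>0.$$

These pairs therefore have vanishing mass. Regard $\Gamma_k$ as a measure on the compact space $X\times X$. Every weak limit is supported on the diagonal, so its two marginals coincide. That marginal is dominated by both $P_1$ and $P_2$, and hence has mass at most $1-\tau$.

The mass of $\Gamma_k$ is $kM\int m\mathbf 1\{m>\theta+\delta\}\,d\nu_k$, and this integrand is lower semicontinuous. Letting $k\to\infty$ and then $\delta\downarrow0$ gives

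$$\int m\mathbf 1\{m>\theta\}\,d\nu\le\frac{1-\tau}R. \tag{21}$$

**Equality forces three types.** The function

$$f(m)=\theta-m+(1-\theta)m\mathbf 1\{m>\theta\}$$

equals $\theta-m$ on $[0,\theta]$ and $\theta(1-m)$ on $(\theta,1]$. It is nonnegative and vanishes only at $\theta$ and $1$. By (20), (21) and the definition of $R$,

$$\int f(m)\,d\nu\le\frac{(1+\theta)R-2+(1-\theta)(1-\tau)}R=0.$$

Hence $\nu$ is supported on $(1,1)$, $(1,\theta)$ and $(\theta,1)$. Both coordinate means equal $1/R$, so each skewed point has mass

$$\frac{1-1/R}{1-\theta}=\frac{\tau}{(1+\theta)R}.$$

The remaining mass is $(1-\tau)/R$. The limit is thus the same on every subsequence. Since $k^{-1}\sum_q|kp_{tq}-kMy_{tq}|\le\xi\to0$, the weak convergence in (11) follows.

**Second moments.** For $\alpha\ge2$, the first bound in (15) and Jensen's inequality give

$$\frac1k\sum_q(kp_{tq})^3=(kM)^2\sum_qp_{tq}\Big(\frac{p_{tq}}M\Big)^2\le(kM)^2\,\widehat{\mathbb E}_te^{2w}\le(kM)^2e^{2\xi}.$$

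Third moments are bounded, so second moments converge. Finally,

$$k\Delta_{\rm prof}=\rho_1\rho_2\cdot\frac1k\sum_q(kp_{1q}-kp_{2q})^2,$$

and evaluating the limit with (11) gives (12). □
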